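# On the Transfer of SHAP-Score Tractability between Product Distributions: An Exact Criterion and Separation Results

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP-score of deterministic and decomposable Boolean circuits is computable in polynomial time under all product distributions, while the accompanying hardness results need only the uniform one. We show that the uniform case does not predict the others in general. We construct a class of classifiers that contains these circuits and is closed under conditioning, negation, decomposable conjunction and deterministic disjunction. Its SHAP-scores are computable in polynomial time under the uniform distribution, yet they are #P-hard when all features have any other fixed rational marginal in $(0,1)$.

We then determine exactly when tractability transfers. Let $P$ and $Q$ be nonempty finite sets of rational marginals in $(0,1)$. Assuming $\#\mathrm P\not\subseteq\mathrm{FP}$, tractability over $P$ implies tractability over $Q$ for all classes with these closure properties if and only if some $\lambda>0$ satisfies $\lambda q\in P$ and $1-\lambda(1-q)\in P$ for every $q\in Q$. In a black-box model the same criterion holds unconditionally: two queries suffice when it is met, and exponentially many are needed otherwise. The separating classes are built for this purpose, and the hard instances can be taken to be monotone.

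**Keywords:** Explainable AI, SHAP score, product distributions, knowledge compilation, counting complexity

## 1. Introduction

**Context.** The SHAP-score (Lundberg and Lee, 2017) measures how much a feature contributes to the decision of a classifier on an entity. It depends on a probability distribution over entities, which is often taken to be a product distribution.

Arenas, Barceló, Bertossi and Monet (2023, Theorem 2) proved that the score is tractable for deterministic and decomposable circuits under all product distributions. Their negative results on computing, approximating and comparing scores (Theorems 6, 9 and 16) hold under the uniform distribution. They also gave a reduction from model counting that works for arbitrary classifiers (Lemma 7). Together with a theorem of Van den Broeck et al. (2022), this yields a chain of reductions for every class of efficiently evaluable classifiers:

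$$\text{model counting}\ \le\ \text{uniform SHAP}\ \le\ \text{product SHAP}\ \equiv\ \text{weighted model counting}.$$

For the classes considered by Arenas et al., these problems are either all tractable or all #P-hard.

**Problems studied in the paper.** We ask how far the general part of this picture can be improved. Can Lemma 7 be strengthened, so that uniform SHAP-scores also give weighted model counts? If so, every algorithm for the uniform distribution would extend to all product distributions. More generally, for which sets of marginals $P$ and $Q$ does an algorithm for $P$ give one for $Q$?

There is some reason to expect such a transfer. An algorithm for the uniform SHAP-score must work for all entities, and each entity weighs the inputs of the classifier differently. The algorithm thus gives access to exponentially many weighted sums.

**Model studied in the paper.** We work with *closed* classes of Boolean classifiers. These contain the deterministic and decomposable circuits, and are closed under conditioning and under the operations from which such circuits are built. The algorithm of Arenas et al. relies on exactly these operations. Requiring them makes a separation harder to obtain, since fixing features must never expose a hard subproblem.

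**Our results.** Call a nonempty finite set of rationals in $(0,1)$ a *palette*. A palette $P$ *dominates* a palette $Q$ if there is $\lambda>0$ such that

$$\lambda q\in P\quad\text{and}\quad 1-\lambda(1-q)\in P\qquad\text{for every }q\in Q. \tag{1}$$

1. *Transfer under domination.* If $P$ dominates $Q$, then for every closed class, computing scores with marginals in $Q$ reduces to computing scores with marginals in $P$ (Theorem 3).

2. *There is no other transfer.* For every recursively enumerable family of palettes, some closed class is tractable over each palette dominated by a member of the family, and #P-hard over every other palette (Theorem 5). In the hard cases, comparing two scores of a monotone classifier is PP-hard. In particular, a closed class can be tractable for the uniform distribution and #P-hard for all other palettes.

3. *All palettes together do not suffice.* There is a closed class whose scores are computable in time $2^r$ times a polynomial when the distribution has $r$ distinct marginals, but are #P-hard for general product distributions (Theorem 16).

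4. *An unconditional version.* Given an oracle that reveals, among other things, all scores over $P$ of all conditionings of a classifier, a score over $Q$ can be found with two queries if $P$ dominates $Q$. Otherwise, comparing two scores takes exponentially many queries (Theorem 17).

**Related work.** The closest result is the equivalence of Van den Broeck et al. (2022) displayed above. It ranges over all product distributions at once, and its reduction changes the marginals. Known separations between distributions involve dependent features. Van den Broeck et al. prove hardness under naive Bayes and empirical distributions, and Marzouk and de la Higuera (2024) and Marzouk et al. (2025) study Markovian distributions and variants of the score. Cifuentes et al. (2024) consider marginals that are only known to lie in a region. We know of no earlier class that is tractable for one palette and hard for another.

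Several results point in the opposite direction. Kara, Olteanu and Suciu (2023) show that Shapley values of Boolean functions, a different score, are equivalent to model counting for classes closed under substituting disjunctions for variables. Chakraborty et al. (2015) simulate weights with gadgets on fresh variables. Amarilli and Kimelfeld (2022) show that uniform and general probabilities give the same dichotomy for self-join-free conjunctive queries.

A gap between unweighted and weighted *counting* is classical: the size of a binary linear code is easy to compute, while its weight enumerator is hard (see Vyalyi, 2003). This does not answer our question. In a closed class, the interpolation of Section 3 recovers weight enumerators from uniform SHAP-scores.

We borrow several tools. The integral formula is due to Owen (1972). Recovering counts from Shapley values by adding fresh players is used by Livshits et al. (2021). Our hashing step is a form of perfect hashing and list recovery (Fredman and Komlós, 1984; Guruswami and Indyk, 2001). Realizing polynomials by coins of unknown bias follows the method used for simulating coins (see Mossel and Peres, 2005), and hiding a function on an antichain is the idea behind slice functions (Berkowitz, 1982).

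**Paper structure.** Section 2 fixes the notation. Section 3 proves the transfer theorem, and Section 4 shows that it is optimal. Section 5 treats distributions with few distinct marginals, and Section 6 gives the unconditional lower bound. Section 7 lists open questions.

## 2. Preliminaries

### 2.1 Entities, distributions and the SHAP-score

Let $X$ be a set of $N$ features. An *entity* is a map $\mathbf e:X\to\{0,1\}$, and a *classifier* $M$ maps entities to $\{0,1\}$. Rational *marginals* $p:X\to(0,1)$ define the distribution in which each feature $y$ independently equals $1$ with probability $p(y)$. Let $\phi_p(M,\mathbf e,S)$ be the expectation of $M$ conditioned on agreeing with $\mathbf e$ on $S$. Then

$$\mathsf{SHAP}_p(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(N-|S|-1)!}{N!}\big(\phi_p(M,\mathbf e,S\cup\{x\})-\phi_p(M,\mathbf e,S)\big).$$

The standard *efficiency* property says that the $N$ scores add up to $M(\mathbf e)-\mathbb E_p[M]$.

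Fix a class $\mathcal C$ and a palette $P$. The problem $\mathsf{SHAP}(\mathcal C,P)$ asks for $\mathsf{SHAP}_p(M,\mathbf e,x)$, given $M\in\mathcal C$, marginals $p:X\to P$, an entity $\mathbf e$ and a feature $x$. The problem $\mathsf{CompSHAP}(\mathcal C,P)$ receives two features and asks whether the first has the strictly larger score. An *$\varepsilon$-PRA* is a randomized polynomial-time algorithm that achieves relative error at most $\varepsilon$ with probability at least $3/4$. We use Turing reductions for #P-hardness, and write $[d]=\{1,\dots,d\}$.

### 2.2 Closed classes

A *conditioning* of $M$ is obtained by fixing some features to constants. We write $M_{+x}$ and $M_{-x}$ for the conditionings by $x=1$ and $x=0$.

A circuit with $\wedge$-, $\vee$- and $\neg$-gates is *deterministic* if no entity satisfies two inputs of the same $\vee$-gate. It is *decomposable* if the inputs of each $\wedge$-gate mention pairwise disjoint sets of features. We call a circuit with both properties a *d-D circuit*. As usual, determinism is a promise on the input.

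**Definition 1.** A class $\mathcal C$ of represented classifiers is *closed* if:

- its members can be evaluated in polynomial time; and
- every d-D circuit whose input gates are features, constants or conditionings of members of $\mathcal C$ can be converted in polynomial time into an equivalent member of $\mathcal C$.

The ordinary d-D circuits form a closed class.

### 2.3 Multilinear extensions

A *labeling* $\mu$ assigns to each feature a polynomial in $\mathbb Q[t]$ of degree at most one. For a rational-valued function $f$ on entities, put

$$\widehat f(\mu)=\sum_{\mathbf a}f(\mathbf a)\prod_{y:\,\mathbf a(y)=1}\mu(y)\prod_{y:\,\mathbf a(y)=0}(1-\mu(y))\ \in\ \mathbb Q[t].$$

The map $f\mapsto\widehat f(\mu)$ is linear, and it is multiplicative on functions of disjoint sets of features. Giving a feature the label $0$ or $1$ amounts to conditioning on it.

Marginals $p$ and an entity $\mathbf e$ determine the labeling

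$$\mu_{p,\mathbf e}(y)=\mathbf e(y)+t\,(p(y)-\mathbf e(y)).$$

The labels that arise from a palette $P$ and from conditioning therefore form the set

$$\Lambda(P)=\{0,1\}\cup\{\,pt,\ 1-(1-p)t\ :\ p\in P\,\}.$$

We use the following form of Owen's formula, proved in Appendix A.

**Lemma 2.** *Let $D_p=\widehat{M_{+x}}(\mu_{p,\mathbf e})-\widehat{M_{-x}}(\mu_{p,\mathbf e})$. Then*

$$\mathsf{SHAP}_p(M,\mathbf e,x)=(\mathbf e(x)-p(x))\int_0^1D_p(t)\,dt.$$

## 3. Transfer of Tractability

We begin with the positive result. The idea is that two distributions may give the same labeling up to a rescaling of $t$.

**Theorem 3.** *If $\mathcal C$ is closed and $P$ dominates $Q$, then $\mathsf{SHAP}(\mathcal C,Q)$ reduces in polynomial time to $\mathsf{SHAP}(\mathcal C,P)$.*

**Proof.** Let $M,\mathbf e,x$ and $q:X\to Q$ be the input. Let $\lambda$ satisfy (1); it is rational because $P$ and $Q$ are. Define

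$$p(y)=\mathbf e(y)+\lambda\,(q(y)-\mathbf e(y)).$$

These marginals lie in $P$ by (1), and $D_p(t)=D_q(\lambda t)$.

Fix $p_0\in P$. For $j=0,\dots,N-1$, form $M\wedge y_1\wedge\dots\wedge y_j$, where the $y_i$ are fresh features with marginal $p_0$ and entity value $0$. By Lemma 2, the score of $x$ in this classifier is

$$(\mathbf e(x)-p(x))\,p_0^{\,j}\int_0^1t^jD_p(t)\,dt.$$

The factor before the integral is nonzero, so $N$ oracle calls give the first $N$ moments of $D_p$. Since $\deg D_p<N$ and the Hilbert matrix is invertible, we recover $D_p$ in polynomial time. Then $D_q(t)=D_p(t/\lambda)$, and Lemma 2 gives the required score. ∎

**Example 4.** A palette $P$ dominates $\{q\}$ exactly when $q=p/(p+1-p')$ for some $p,p'\in P$. Thus $\{1/3,1/2\}$ dominates $\{q\}$ precisely for $q\in\{1/3,\,2/5,\,3/7,\,1/2\}$. A singleton $\{p\}$ dominates only itself, since $\lambda q=p=1-\lambda(1-q)$ forces $\lambda=1$ and $q=p$.

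## 4. Limits on the Transfer of Tractability

Our main result says that domination accounts for every transfer that is valid for all closed classes.

**Theorem 5.** *Let $\mathcal P$ be a recursively enumerable family of palettes. There is a closed class $\mathcal C$ such that, for every palette $Q$:*

1. *If some member of $\mathcal P$ dominates $Q$, then $\mathsf{SHAP}(\mathcal C,Q)$ is solvable in polynomial time.*
2. *Otherwise, $\mathsf{SHAP}(\mathcal C,Q)$ is #P-hard and $\mathsf{CompSHAP}(\mathcal C,Q)$ is PP-hard, both already for monotone members of $\mathcal C$. Moreover, over the whole class, $\mathsf{SHAP}(\mathcal C,Q)$ has no $\varepsilon$-PRA for any $\varepsilon\in(0,1)$, unless $\mathrm{NP}=\mathrm{RP}$.*

**Corollary 6.** *Assume $\#\mathrm P\not\subseteq\mathrm{FP}$. Then $P$ dominates $Q$ if and only if, for every closed class $\mathcal C$, tractability of $\mathsf{SHAP}(\mathcal C,P)$ implies tractability of $\mathsf{SHAP}(\mathcal C,Q)$.*

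**Corollary 7.** *For every recursively enumerable $R\subseteq\mathbb Q\cap(0,1)$, there is a closed class $\mathcal C$ such that $\mathsf{SHAP}(\mathcal C,\{q\})$ is solvable in polynomial time for each $q\in R$, and is #P-hard for every other rational $q\in(0,1)$.*

In particular, both inequalities in the chain of Section 1 are strict unless $\#\mathrm P\subseteq\mathrm{FP}$.

**Corollary 8.** *There are closed classes $\mathcal C$ and $\mathcal C'$ such that:*

1. *$\mathsf{SHAP}(\mathcal C,Q)$ is solvable in polynomial time for $Q=\{1/2\}$ and is #P-hard for every other palette $Q$.*
2. *Model counting for $\mathcal C'$ is solvable in polynomial time, and $\mathsf{SHAP}(\mathcal C',\{1/2\})$ is #P-hard.*

We prove the theorem in Section 4.1 and the corollaries in Section 4.2. The following example shows the cancellation behind the proof, and also the main obstacle.

**Example 9.** Let $\psi$ be any circuit with $n$ inputs, and let

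$$M=\psi(x_1\oplus y_1,\dots,x_n\oplus y_n)\oplus x_1\oplus\dots\oplus x_n.$$

With $g_0(x,y)=1-x-y$ and $g_1(x,y)=y-x$, we have

$$1-2M=\sum_{z\in\{0,1\}^n}(-1)^{\psi(z)}\prod_{i=1}^n g_{z_i}(x_i,y_i).$$

Under the uniform distribution, the labels of $x_i$ and $y_i$ are either equal or add up to $1$. Hence one of $\widehat g_1,\widehat g_0$ vanishes on each pair, whatever the entity. By Lemma 2, any uniform SHAP-score of $M$ can be found with two evaluations of $\psi$.

With marginal $q\ne1/2$ and entity values $x_i=0$, $y_i=1$, we get $\widehat g_0=(1-2q)t$ and $\widehat g_1=1-t$. All $2^n$ terms now survive.

However, conditioning every $x_i$ to $0$ turns $M$ into $\psi$. So any closed class containing these classifiers is hard even under the uniform distribution. We need a cancellation that withstands all conditionings.

### 4.1 Proof of Theorem 5

We define gadgets, called sieves, in which at least one of several polynomials vanishes. Hashing turns this weak guarantee into the cancellation of almost all terms of an exponential sum. We then construct the sieves from the failure of (1). The proof has five parts.

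**Sieves and their classifiers.** A *sieve* $S$ consists of:

- a finite set $V$ of features;
- a monotone classifier $U$ over $V$, given as a d-D circuit; and
- functions $g_1,\dots,g_d:\{0,1\}^V\to\{-1,0,1\}$, with $d\ge2$, given by listing their nonzero values.

The supports of the $g_i$ must be pairwise disjoint and consist of minimal accepted entities of $U$.

The sieve *catches* a labeling $\mu$ of $V$ if $\widehat g_i(\mu)$ is the zero polynomial for some $i$. It *passes* a palette $Q$ if there are $q:V\to Q$, an entity $\mathbf e$ and a nonzero polynomial $\Gamma$ such that $\widehat g_i(\mu_{q,\mathbf e})=\Gamma$ for all $i$.

The next lemma is proved in Appendix B.

**Lemma 10.** *Given $n\ge1$ and $d\ge2$, one can construct in time polynomial in $n$ and $d$ a list of polynomial-time computable functions $h_1,\dots,h_B:\{0,1\}^n\to[d]$, each with a level in $[n]$, such that:*

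- *(H1) $B$ is even, and the list contains the functions $z\mapsto z_l+1$ for all $l\in[n]$.*
- *(H2) A function of level $l$ depends only on the first $l$ bits. Every set of $2d^2+1$ strings of length $l$ is mapped onto $[d]$ by some function of level $l$.*

Let $\psi_0,\psi_1$ be arbitrary Boolean circuits with $n$ inputs. Take $B$ disjoint copies of $V$, called *blocks*, and two more features $y_0,y_1$. Write $\mathbf a^b$ for the part of an entity in block $b$. Define

$$U^*=(y_0\vee y_1)\prod_{b=1}^BU(\mathbf a^b),$$

$$E=\frac12\Big(\prod_{b=1}^B\sum_{i=1}^d|g_i(\mathbf a^b)|+\prod_{b=1}^B\sum_{i=1}^dg_i(\mathbf a^b)\Big),$$

$$H_c=\sum_{z\in\{0,1\}^n}\psi_c(z)\prod_{b=1}^Bg_{h_b(z)}(\mathbf a^b)\qquad(c=0,1).$$

The *sieve classifier* $M=M[S,\psi_0,\psi_1]$, of *order* $n$, is

$$M=U^*-(y_0\oplus y_1)\,E+y_0(1-y_1)\,H_0+y_1(1-y_0)\,H_1. \tag{2}$$

**Lemma 11.** *The function $M$ is a monotone classifier and can be evaluated in polynomial time.*

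**Proof.** Call an entity *critical* if exactly one of $y_0,y_1$ is $1$ and every $\mathbf a^b$ lies in the support of some $g_{i_b}$. On all other entities, $M=U^*$.

Consider a critical entity with $y_c=1$. The indices $i_b$ are unique because the supports are disjoint. Let $\sigma=\prod_bg_{i_b}(\mathbf a^b)\in\{-1,1\}$. By (H1), at most one string $z$ satisfies $h_b(z)=i_b$ for all $b$, and we can read off the only candidate and test it. Put $w=\psi_c(z)$ if this string exists, and $w=0$ otherwise. Equation (2) gives

$$M=1-\frac{1+\sigma}{2}+\sigma w,$$

which is $w$ or $1-w$. Hence $M$ is Boolean and efficiently evaluable.

Critical entities are minimal accepted entities of the monotone classifier $U^*$. Rejecting some of them preserves monotonicity. ∎

**Tractability when labelings are caught.** A *supply* $\mathbf S$ is an algorithm that, given $n$, outputs in time polynomial in $n$ a possibly empty list $\mathbf S_n$ of sieves.

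Let $\mathcal C(\mathbf S)$ be the class of d-D circuits with one extra kind of input gate. A *sieve gate* of order $n$ computes $M[S,\psi_0,\psi_1]$ for some $S\in\mathbf S_n$, and each of its arguments is a constant or a feature, with no feature repeated. It is represented by $S,\psi_0,\psi_1$ and its list of arguments. By Lemma 11 and the definition, $\mathcal C(\mathbf S)$ is closed.

A labeling of such a circuit induces a labeling of each block of each sieve gate, where constant arguments serve as their own labels.

**Lemma 12.** *Let $C\in\mathcal C(\mathbf S)$ and let $\mu$ be a labeling. Suppose that in each sieve gate of order at least $n_0$, the sieve catches the labeling of every block. Then $\widehat C(\mu)$ is computable in time $2^{n_0}$ times a polynomial in the input size.*

**Proof.** First consider a sieve gate of order $n$, with block labelings $\mu^b$. The extensions of $U^*$ and $E$ factor over blocks. Each factor is computed from the circuit $U$ or from the listed supports. It remains to compute

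$$\widehat H_c(\mu)=\sum_z\psi_c(z)\prod_b\widehat g_{h_b(z)}(\mu^b). \tag{3}$$

Call a string $z$ of length $l\le n$ *alive* if $\widehat g_{h_b(z)}(\mu^b)\ne0$ for every $h_b$ of level at most $l$. Only alive strings of length $n$ contribute to (3). Every prefix of an alive string is alive, so we can list the alive strings by increasing length, testing both extensions of each.

Suppose $n\ge n_0$. We claim that at most $2d^2$ strings of each length $l$ are alive. Otherwise, by (H2), some $h_b$ of level $l$ maps the alive strings onto $[d]$. Then $\widehat g_i(\mu^b)\ne0$ for all $i$, which contradicts the assumption that $\mu^b$ is caught. If $n<n_0$, there are fewer than $2^{n_0}$ strings of each length. In both cases (3) is computed within the time bound.

The other gates are handled bottom-up, as in Arenas et al. (2023). We subtract from $1$ at a $\neg$-gate, add at a deterministic $\vee$-gate, and multiply at a decomposable $\wedge$-gate. The same procedure evaluates $\widehat U$ above. Each resulting polynomial is the extension of a Boolean function at $\mu$, so its degree and bit size are polynomially bounded. ∎

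**Hardness when a palette is passed.** Write $\#\psi$ for the number of satisfying assignments of $\psi$.

**Lemma 13.** *Suppose that $S$ passes $Q$, with witnesses $q,\mathbf e,\Gamma$. Use these marginals and entity values on every block of $M=M[S,\psi_0,\psi_1]$. Give $y_0$ and $y_1$ entity value $1$ and a common marginal $q_0\in Q$. Then*

$$\mathsf{SHAP}_q(M,\mathbf e,y_1)-\mathsf{SHAP}_q(M,\mathbf e,y_0)=K\cdot(\#\psi_1-\#\psi_0), \tag{4}$$

*where $K=(1-q_0)\int_0^1\Gamma(t)^B\,dt>0$.*

**Proof.** Let $M^c$ be the conditioning of $M$ by $y_c=1$ and $y_{1-c}=0$. As a function of the labels $u_0,u_1$ of $y_0,y_1$, the extension of $M$ has the form $\alpha+\beta_0u_0+\beta_1u_1+\gamma u_0u_1$. The polynomial $D_q$ of Lemma 2 is then $\beta_1+\gamma u_0$ for $y_1$, and $\beta_0+\gamma u_1$ for $y_0$. Since $u_0=u_1$, their difference is

$$\beta_1-\beta_0=\widehat{M^1}-\widehat{M^0}=\widehat H_1-\widehat H_0=(\#\psi_1-\#\psi_0)\,\Gamma^B.$$

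The second equality holds because the first two terms of (2) are symmetric in $y_0,y_1$. The third follows from (3). Lemma 2 now gives (4). Finally, $K>0$ because $\Gamma\neq0$ and $B$ is even. ∎

**Constructing the sieves.** Let $k=2|Q|$, and let $\tau=(\tau_1,\dots,\tau_k)$ list the nonconstant labels in $\Lambda(Q)$. The next lemma is where condition (1) enters.

**Lemma 14.** *Suppose that $P$ does not dominate $Q$. For each $\ell\in\Lambda(P)^k$, one can compute an affine form $A_\ell$ with integer coefficients such that $A_\ell(\ell)=0$ and $A_\ell(\tau)\neq0$ in $\mathbb Q[t]$.*

**Proof.** The set $T=\{\tau(t):t\in\mathbb R\}$ is a line in $\mathbb R^k$. The set $L=\{\ell(t):t\in\mathbb R\}$ is a rational point or line, so it is an intersection of rational hyperplanes. It suffices to show that $T\not\subseteq L$, since linear algebra then finds one of these hyperplanes that does not contain $T$.

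Suppose $T\subseteq L$. Then $T=L$, and $\ell(t)=\tau(a+\lambda t)$ for some $a$ and some $\lambda\ne0$. Every label in $\Lambda(P)$ takes the value $0$ or $1$ at $t=0$. Hence $qa$ and $(1-q)a$ belong to $\{0,1\}$ for every $q\in Q$.

If $a=0$, then $\lambda qt$ and $1-\lambda(1-q)t$ belong to $\Lambda(P)$ for every $q\in Q$. This forces $\lambda>0$ and gives (1).

If $a\ne0$, then $qa=(1-q)a=1$ for every $q\in Q$, so $a=2$ and $Q=\{1/2\}$. The two entries of $\ell$ are $1+\lambda t/2$ and $-\lambda t/2$. Thus $-\lambda/2$ and $1+\lambda/2$ belong to $P$, and (1) holds with $-\lambda>0$ in place of $\lambda$.

In both cases $P$ dominates $Q$, a contradiction. ∎

**Lemma 15.** *Let $\mathcal F$ be a finite family of palettes, none of which dominates $Q$. One can compute a sieve that passes $Q$, together with witnesses, and that catches every labeling with values in $\Lambda(P)$, for each $P\in\mathcal F$.*

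**Proof.** Let $G(u_1,\dots,u_k)$ be the product of the forms $A_\ell$ over all $P\in\mathcal F$ and $\ell\in\Lambda(P)^k$. Then $G(\ell)=0$ for all these $\ell$, whereas $G(\tau)\ne0$.

Let $\Delta=\deg G$. Multiply each monomial of $G$ by suitable powers of $u_s+(1-u_s)$, expand, and repeat terms according to their integer coefficients. This gives

$$G=\sum_{j=1}^J\epsilon_j\prod_{s=1}^ku_s^{a_{js}}(1-u_s)^{\Delta-a_{js}},\qquad\epsilon_j\in\{-1,1\},\quad0\le a_{js}\le\Delta.$$

Put $m=\Delta+J$, and choose $\kappa\ge2$ with $\kappa\ge|\Lambda(P)|$ for all $P\in\mathcal F$. Take disjoint ordered sets $V_1,\dots,V_k$ of $\kappa m$ features each. A *choice* is a tuple $W=(W_1,\dots,W_k)$ with $W_s\subseteq V_s$ and $|W_s|=m$. Let $d\ge2$ be the number of choices. The set $V$ consists of $V_1,\dots,V_k$ and one *selector* feature $c_W$ for each choice.

For each choice $W$ and each $j\in[J]$, let $\mathbf a_{W,j}$ be the entity whose ones are exactly:

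- the selector $c_W$;
- the first $a_{js}$ features of $W_s$, for each $s$; and
- the $(\Delta+j)$-th feature of $W_s$, for each $s$.

Set $g_W(\mathbf a_{W,j})=\epsilon_j$, and let $g_W$ be zero elsewhere. The entities $\mathbf a_{W,j}$ are pairwise incomparable: the first item separates different choices, and the third separates different $j$ within a choice. They are therefore the minimal elements of their upward closure. Let $U$ be the indicator of that closure, written as a decision tree and hence as a d-D circuit. This defines a sieve.

Suppose that a labeling $\mu$ has a single value $\ell_s$ on each $W_s$. Summing over $j$ gives

$$\widehat g_W(\mu)=R_W(\mu)\cdot\prod_{s=1}^k\ell_s(1-\ell_s)^{J-1}\cdot G(\ell_1,\dots,\ell_k), \tag{5}$$

where $R_W(\mu)$ is the factor contributed by the features outside $W_1\cup\dots\cup W_k$. This factor does not depend on $j$.

If $\mu$ takes values in $\Lambda(P)$ with $P\in\mathcal F$, the pigeonhole principle gives $m$ equally labeled features in each $V_s$. For the resulting choice $W$, the expression (5) is zero. So $\mu$ is caught.

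Now label all of $V_s$ with $\tau_s$, and all selectors with $\tau_1$. This labeling has the form $\mu_{q,\mathbf e}$ with $q:V\to Q$. Equation (5) applies to every choice, and

$$R_W=\tau_1(1-\tau_1)^{d-1}\prod_{s=1}^k(1-\tau_s)^{(\kappa-1)m}$$

does not depend on $W$. All $\widehat g_W$ are thus the same nonzero polynomial, so the sieve passes $Q$. ∎

**Putting it all together.** The sieves of Lemma 15 may be very large, so we let the supply produce them slowly.

Let $Q_1,Q_2,\dots$ be a computable enumeration of all palettes. Let $\mathcal P_j$ be the part of $\mathcal P$ enumerated within $j$ steps. Consider a machine that works in stages. At stage $j$, it applies Lemma 15 to $(\mathcal P_j,Q_i)$ for every $i\le j$ such that no member of $\mathcal P_j$ dominates $Q_i$. This condition is decidable, since $\lambda$ in (1) must be one of finitely many ratios $p/q$.

Let $\mathbf S_n$ be the list produced by the last stage that is completed within $n$ steps, or the empty list if there is none. This is a supply, and the index of that stage tends to infinity with $n$. We take $\mathcal C=\mathcal C(\mathbf S)$.

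*Part 1.* Fix $P\in\mathcal P$. There is a constant $n_0$ such that, for all $n\ge n_0$, every sieve in $\mathbf S_n$ catches all labelings with values in $\Lambda(P)$. By Lemma 12, we can compute $\widehat C(\mu)$ in polynomial time for every $C\in\mathcal C$ and every such labeling. Lemma 2 then solves $\mathsf{SHAP}(\mathcal C,P)$, and Theorem 3 extends this to all palettes dominated by $P$.

*Part 2.* Fix a palette $Q$ that no member of $\mathcal P$ dominates. For all sufficiently large $n$, running the machine for $n$ steps gives a sieve $S\in\mathbf S_n$ that passes $Q$, with witnesses. Given circuits $\psi_0,\psi_1$, we may assume that $n$ is this large, as adding unused inputs multiplies both counts by a known power of two.

The instance of Lemma 13 and the number $K$ are computable in polynomial time, and the classifier is monotone by Lemma 11. With $\psi_0=0$, equation (4) recovers $\#\psi_1$ from two scores, which proves #P-hardness. With $\psi_0(z)=z_1$, comparing the two scores decides whether $\#\psi_1>2^{n-1}$, which is PP-complete.

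For approximation, take $\psi_0=0$ and a fresh feature $y$ with entity value $1$ and marginal $q_0$. With $M^0,M^1$ as in the proof of Lemma 13, the circuit

$$(y\wedge M^1)\vee(\neg y\wedge M^0)$$

belongs to $\mathcal C$. By Lemma 2, the score of $y$ in it is $K\cdot\#\psi_1$. An $\varepsilon$-PRA with $\varepsilon<1$ distinguishes zero from nonzero with probability at least $3/4$. It would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982). This proves Theorem 5. ∎

### 4.2 Proofs of Corollaries 6–8

For Corollary 6, one direction is Theorem 3, and the other is Theorem 5 with $\mathcal P=\{P\}$.

By Example 4, a singleton dominates only itself. Corollary 7 thus follows with $\mathcal P=\{\{p\}:p\in R\}$, and the first part of Corollary 8 with $\mathcal P=\{\{1/2\}\}$.

For the second part, take $\mathcal P=\{\{1/3\}\}$, so that the uniform case is #P-hard. The proof of Theorem 5 computes $\widehat C(\mu)$ in polynomial time when every feature has the label $t/3$. Evaluating this polynomial at $t=3/2$ gives the fraction of accepted entities. ∎

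## 5. Extension to Distributions with Few Distinct Marginals

One might still hope that tractability over *every* palette implies tractability for all product distributions. This fails even when the values of the marginals are part of the input.

**Theorem 16.** *There is a closed class $\mathcal C$ such that:*

1. *Under rational product distributions with at most $r$ distinct marginals, SHAP-scores for $\mathcal C$ are computable in time $2^r$ times a polynomial in the input size.*
2. *Under arbitrary rational product distributions, computing them is #P-hard, even for monotone members of $\mathcal C$.*

**Proof.** Let $\mathbf S_n$ consist of the following sieve $S$. Put $m=2n+3$. The features are $v_1,\dots,v_m$ and $c_{ij}$ for $1\le i<j\le m$. The function $g_{ij}$ equals $1$ on the entity whose ones are $\{c_{ij},v_j\}$, equals $-1$ on the entity whose ones are $\{c_{ij},v_i\}$, and is zero elsewhere. The classifier $U$ accepts the entities with at least two ones. It has an ordered binary decision diagram of linear size, and hence a small d-D circuit. Let $\mathcal C=\mathcal C(\mathbf S)$.

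With $r$ distinct marginals and arbitrary conditioning, at most $2r+2$ labels occur. If $n\ge r$, then each block has two features $v_i,v_j$ with the same label, and $\widehat g_{ij}=0$ on that block. Part 1 follows from Lemma 12 with $n_0=r$, and Lemma 2.

For Part 2, set $p(v_i)=i/(i+1)$ and $p(c_{ij})=1/(j-i+1)$ in every block, and set $p(y_0)=p(y_1)=1/2$. The odds of $v_i$ are $i$, and those of $c_{ij}$ are $1/(j-i)$. If $Z$ is the probability that a block is all zero, then

$$\mathbb E_p[g_{ij}]=Z\cdot\frac{j-i}{j-i}=Z\qquad\text{for all }i<j.$$

By (2), for every circuit $\psi$ with $n$ inputs,

$$\mathbb E_p\big[M[S,0,\psi]\big]-\mathbb E_p\big[M[S,0,0]\big]=\tfrac14Z^B\cdot\#\psi.$$

The efficiency property recovers both expectations from SHAP-scores of monotone classifiers. ∎

Part 1 gives polynomial time for $O(\log N)$ distinct marginals. This cannot be raised to $N^\delta$ for any $\delta>0$ while keeping Part 2, unless $\#\mathrm P\subseteq\mathrm{FP}$. Indeed, unused features do not change the scores, so padding would then cover all product distributions.

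## 6. An Unconditional Lower Bound

We finally remove the complexity assumption for reductions that treat the classifier as a black box.

A *$P$-oracle* for an unknown classifier $M$ receives a labeling $\mu:X\to\Lambda(P)$ and returns the whole polynomial $\widehat M(\mu)$. One query evaluates $M$ on any entity. By Lemma 2, two queries give any score, with marginals in $P$, of any conditioning of $M$.

**Theorem 17.** *Let $P$ and $Q$ be palettes.*

1. *If $P$ dominates $Q$, then any score of $M$ with marginals in $Q$ can be computed with two queries to a $P$-oracle.*
2. *Otherwise, there is $c>0$ such that, for infinitely many $N$, every randomized algorithm that compares two scores with marginals in $Q$, with error probability at most $1/3$, needs $2^{cN}$ queries on some monotone classifier with $N$ features.*

**Proof.** For Part 1, two queries give the polynomial $D_p$ in the proof of Theorem 3, and $D_q(t)=D_p(t/\lambda)$.

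For Part 2, fix a sieve from Lemma 15 with $\mathcal F=\{P\}$, so that $|V|$ and $d$ are constants. We replace the list of Lemma 10 by a shorter one. A uniformly random function $\{0,1\}^n\to[d]$ maps a given set of $d$ strings onto $[d]$ with probability $d!/d^d$. For some $B_0=O(n)$ we have

$$2^{nd}\,(1-d!/d^d)^{B_0}<1.$$

Hence there are $B_0$ functions such that every set of $d$ strings is mapped onto $[d]$ by one of them. Add the functions $z\mapsto z_l+1$, and list everything twice. The resulting list satisfies (H1) and has length $B=O(n)$.

Define $M$ by (2), with $\psi_0=0$ and an unknown function $\psi_1:\{0,1\}^n\to\{0,1\}$. It has $N=B|V|+2=O(n)$ features. The proofs of monotonicity and of (4) use only (H1). So $M$ is monotone, and $y_1$ has a larger score than $y_0$ exactly when $\psi_1$ is not identically zero.

Every query labels each block in a way that the sieve catches. By the choice of the list, at most $d-1$ strings $z$ then have a nonzero product in (3). These strings depend on the query and not on $\psi_1$. Each query can therefore be answered by reading at most $d-1$ values of $\psi_1$.

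A comparison algorithm with $T$ queries thus computes the OR of $2^n$ bits by reading at most $(d-1)T$ of them. The randomized query complexity of OR is linear, so $T=\Omega(2^n)=2^{\Omega(N)}$. ∎

The bound is optimal up to the constant $c$, since $2^N$ queries reveal $M$ completely.

## 7. Final Remarks

Under the uniform distribution, the algorithm of Arenas et al. extends to circuits with sieve gates. Unless $\#\mathrm P\subseteq\mathrm{FP}$, this extension can fail for every other palette, and their reduction from model counting can be neither reversed nor strengthened to weighted counting. A proof that uniform tractability carries over to other marginals must therefore use more about the class than conditioning and the d-D operations.

Our separating classes are artificial, and the sieves of Lemma 15 are large. We do not know whether a separation exists for a class of DNF formulas that is closed under conditioning. Also, while our lower bounds for exact computation and comparison hold for monotone classifiers, the one for approximation uses a non-monotone classifier. It remains open whether exact tractability under the uniform distribution gives, for the monotone members of a closed class, an approximation scheme under other marginals.

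## Appendix A. Proof of Lemma 2

Let $\nu_S$ be the constant labeling that equals $\mathbf e$ on $S$ and $p$ elsewhere. By independence, $\phi_p(M,\mathbf e,S)=\widehat M(\nu_S)$. For $x\notin S$, multilinearity gives

$$\phi_p(M,\mathbf e,S\cup\{x\})-\phi_p(M,\mathbf e,S)=(\mathbf e(x)-p(x))\big(\widehat{M_{+x}}(\nu_S)-\widehat{M_{-x}}(\nu_S)\big).$$

The weight of $S$ in the definition of the score is $\int_0^1(1-t)^{|S|}t^{N-1-|S|}\,dt$. For fixed $t$, the integrand is the probability of obtaining $S$ when each feature other than $x$ is included independently with probability $1-t$.

Under this random choice, the values $\nu_S(y)$ are independent with means $\mu_{p,\mathbf e}(y)$. By multilinearity, the expectation of $\widehat{M_{+x}}(\nu_S)-\widehat{M_{-x}}(\nu_S)$ is $D_p(t)$. Integrating over $t$ proves the lemma. ∎

## Appendix B. Proof of Lemma 10

Let $L=2d^2+1$, and find a prime $\pi$ with $nL^2<\pi\le2nL^2$. For a string $z$ and $l\in[n]$, let $f_{z,l}(\alpha)=\sum_{i\le l}z_i\alpha^{i-1}$, a polynomial over $\mathbb F_\pi$. For all $\alpha,\beta,\gamma\in\mathbb F_\pi$, include at level $l$ the function

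$$z\ \mapsto\ 1+\big(((\beta f_{z,l}(\alpha)+\gamma)\bmod\pi)\bmod d\big),$$

in the manner of Carter and Wegman (1979). Also include $z\mapsto z_l+1$ at level $l$, and list every function twice. The list has length $2n(\pi^3+1)$ and satisfies (H1).

To prove (H2), fix $L$ distinct strings of length $l$. Their polynomials are distinct and have degree less than $n$, so any two agree at fewer than $n$ points. As $\pi>nL^2$, some $\alpha$ gives $L$ distinct values. Fix this $\alpha$ and choose $\beta,\gamma$ uniformly at random. The $L$ hash values are then pairwise independent.

A given symbol in $[d]$ is taken by each string with the same probability $\rho\ge\lfloor\pi/d\rfloor/\pi\ge1/(2d)$. The number of strings that take it has mean $L\rho$ and variance at most $L\rho$. By Chebyshev's inequality, the symbol is missed with probability at most $1/(L\rho)\le2d/L$. Some symbol is therefore missed with probability at most $2d^2/L<1$, so some choice of $\beta,\gamma$ maps the strings onto $[d]$. ∎
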